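# A short proof of the uniform convergence of particle-kernel estimators of the filter density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the output of a particle filter with a kernel of bandwidth $1/k$ gives an estimator of the filtering density. Crisan and Míguez proved that its error is almost surely $O(k^{-1+\varepsilon})$, uniformly on a sequence of growing hypercubes. We give a short, self-contained proof of that theorem. We show that its hypotheses make the Fourier transform of the kernel integrable. Parzen's inversion argument then reduces the theorem to the elementary mean square error bound for the particle filter. No induction on the dimension, no covering of the state space and no moments of order greater than two are needed. The conclusion is also stronger: the error is almost surely $O(k^{-1})$, uniformly on the whole state space, and this rate cannot be improved under the given hypotheses.

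## 1. Introduction

### 1.1. Background

In a state-space model, a hidden Markov chain $\{X_t\}_{t\ge0}$ in $\mathbb R^d$ is observed through a noisy sequence $\{Y_t\}_{t\ge1}$. A particle filter [7] approximates the conditional law $\pi_t$ of $X_t$, given the observations up to time $t$, by the empirical measure $\pi_t^N$ of $N$ dependent random points. If $\pi_t$ has a density $p_t$, then convolving $\pi_t^N$ with a kernel $\phi$ rescaled to bandwidth $1/k$ gives an estimator $p_t^k$ of $p_t$.

Continuous approximations of the filter were studied in total variation by Le Gland and Oudjane [10] and by Künsch [9]. The central result of Crisan and Míguez [5, Theorem 4.2] concerns the supremum of the error. Under their "standard conditions", it states that

$$
\sup_{x\in\mathcal K_k}|p_t^k(x)-p_t(x)|\le \frac{U^\varepsilon}{k^{1-\varepsilon}}. \tag{1.1}
$$

Here $0<\varepsilon<1$, the random variable $U^\varepsilon$ is almost surely (a.s.) finite, and $\mathcal K_k$ is the centred hypercube of volume $k^{\beta/p}$, with $0\le\beta<1$ and $p\ge2$. Their results on total variation, maximum a posteriori (MAP) estimation and entropy rest on (1.1). Bounds of this kind are also used in optimization [1].

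The published proof of (1.1) has a gap, which is addressed in an erratum [6]. The corrected proof introduces auxiliary classes of random functions and argues by induction on the number of their variables. Each step expands the error into iterated integrals of its derivatives, and these are controlled by particle filter estimates of arbitrarily high moments. The classes are defined through bounds on all derivatives of order at most $d$. The standard conditions, however, explicitly bound only $\phi$ and its mixed derivative $\partial_1\cdots\partial_d\phi$.

### 1.2. Contributions

We prove that

$$
\sup_{x\in\mathbb R^d}|p_t^k(x)-p_t(x)|\le \frac Uk,\qquad E[U^2]<\infty,
$$

using only a subset of the standard conditions. This implies (1.1) for every $\varepsilon$, $\beta$ and $p$. When the random part of the error is written as a Fourier integral, the point $x$ appears only in a factor of modulus one. The supremum over $x$ therefore costs nothing, and the only probabilistic input is a variance computation.

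The tools are classical.

- Bounding the uniform error by an integral of the error in the empirical characteristic function is Parzen's idea [11, Theorem 3A]. He considered independent samples and *assumed* that the kernel has an integrable Fourier transform; see [2] for the multivariate setting.
- Coufal [3] applied Fourier analysis to particle-kernel estimators in order to bound their mean integrated square error.
- The mean square bound for the particle filter and its proof are standard [4]. The summation over $k$ that yields an a.s. rate is the device of [5, Appendix B], used here with exponent two.
- The dyadic argument in Lemma 4.1 is the multivariate form of Bernstein's test for absolute convergence. See Kolomoitsev and Liflyand [8, Lemmas B and C], who refer to Trigub and Besov, and who also combine the test with Hölder's inequality.

What we add is the observation that the hypotheses of [5] already imply Parzen's assumption, with no control of the intermediate derivatives of $\phi$. The criteria in [8, Theorems 2.1 and 2.3] do require such control. Apart from textbook facts, such as Fourier inversion and Plancherel's identity, everything we use is proved below.

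### 1.3. Organization of the paper

Section 2 describes the particle filter and states its mean square error bound, which is proved in the Appendix. Section 3 defines the estimator and lists the assumptions. The theorem is proved in Section 4. Section 5 gives two applications, and Section 6 is a summary.

## 2. Particle filtering

### 2.1. Notation

- For a measure $\mu$ and a real or complex function $f$, we write $(f,\mu)=\int f\,\mathrm d\mu$.
- $\|f\|_\infty$ is the supremum norm, and $\|f\|_{L^q}$ is the $L^q$ norm for the Lebesgue measure $\mathcal L$. For a random variable $Z$, $\|Z\|_2=E[|Z|^2]^{1/2}$.
- $\|x\|$ is the Euclidean norm, and $e_1,\dots,e_d$ is the canonical basis of $\mathbb R^d$.
- We set $\chi_\omega(x)=\exp(-2\pi\mathrm i\,\omega\cdot x)$. The Fourier transform of an integrable function $f$ is $\hat f(\omega)=\int f(x)\chi_\omega(x)\,\mathrm dx$.

### 2.2. Filtering in state-space Markov models

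The state process has initial law $\pi_0$ and transition kernels $\tau_t(\mathrm dx|x')$. The observations $y_1,\dots,y_T$ are fixed, and $g_t(x)$ denotes the likelihood of $y_t$ given $X_t=x$. As in [5, Proposition 2.1], on which the earlier proofs rely, each $g_t$ is bounded and positive. With $\tau_t(f)(x')=\int f(x)\tau_t(\mathrm dx|x')$, the predictive measures $\xi_t$ and the filtering measures $\pi_t$ satisfy

$$
(f,\xi_t)=(\tau_t(f),\pi_{t-1}),\qquad (f,\pi_t)=\frac{(fg_t,\xi_t)}{(g_t,\xi_t)}. \tag{2.1}
$$

### 2.3. Particle filters

The bootstrap filter with $N$ particles is the following algorithm.

1. *Initialization.* Sample $x_0^{(1)},\dots,x_0^{(N)}$ independently from $\pi_0$.
2. *Recursive step.* At each time $t\ge1$, conditionally on all previous draws:

   (a) sample $\bar x_t^{(n)}$ from $\tau_t(\cdot|x_{t-1}^{(n)})$, independently for $n=1,\dots,N$;

   (b) sample $x_t^{(1)},\dots,x_t^{(N)}$ independently from
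   $$\bar\pi_t^N=\frac{\sum_n g_t(\bar x_t^{(n)})\,\delta_{\bar x_t^{(n)}}}{\sum_n g_t(\bar x_t^{(n)})}.$$

Its output is $\pi_t^N=\frac1N\sum_n\delta_{x_t^{(n)}}$.

**Proposition 2.1.** *For each $0\le t\le T$ there is a constant $c_t<\infty$ such that, for every $N$ and every bounded Borel function $f:\mathbb R^d\to\mathbb C$,*

$$
\|(f,\pi_t^N)-(f,\pi_t)\|_2\le \frac{c_t\|f\|_\infty}{\sqrt N}.
$$

The usual short proof is recalled in the Appendix.

## 3. Particle-kernel approximation of the filtering density

Fix $t$ and suppose that $\pi_t(\mathrm dx)=p_t(x)\,\mathrm dx$. For $k\ge1$ let $\phi_k^x(y)=k^d\phi(k(x-y))$, and define

$$
p_t^k(x)=(\phi_k^x,\pi_t^{N(k)}).
$$

The filters with $N(1),N(2),\dots$ particles are defined on one probability space, with arbitrary dependence between them. Writing $D^{\mathbf 1}=\partial_1\cdots\partial_d$, we make the following assumptions.

**A.1.** The kernel $\phi$ is a probability density on $\mathbb R^d$.

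**A.2.** Its second moment $m_2=\int\|x\|^2\phi(x)\,\mathrm dx$ is finite.

**A.3.** The density $p_t$ is Lipschitz on $\mathbb R^d$, with constant $\ell_t$.

**A.4.** The functions $\phi$ and $D^{\mathbf 1}\phi$ are continuous and bounded.

**Remark 3.1.** The standard conditions of [5, Remark 4.5] consist of A.1–A.4, the inequality $N(k)\ge k^{2(2d+1)}$, and the existence and Lipschitz continuity of $D^{\mathbf 1}p_t$. We do not need the condition on $D^{\mathbf 1}p_t$.

## 4. Convergence of the approximations

### 4.1. The Fourier transform of the kernel

We need one deterministic fact.

**Lemma 4.1.** *If A.1, A.2 and A.4 hold, then $\|\hat\phi\|_{L^1}<\infty$.*

**Proof.** The letter $C$ denotes finite constants that depend only on $\phi$ and $d$. Let $\Delta_{j,s}f(x)=f(x+se_j)-f(x)$. For $h\in(0,\infty)^d$, set $\Delta_h=\Delta_{1,h_1}\cdots\Delta_{d,h_d}$ and $v_h=h_1\cdots h_d$. The mean value theorem, applied once in each variable, gives $\Delta_h\phi(x)=v_hD^{\mathbf 1}\phi(z)$ for some point $z$. Also $|\Delta_h\phi|\le2^d\|\phi\|_\infty$. Hence

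$$
\|\Delta_h\phi\|_\infty\le C\min\{1,v_h\}. \tag{4.1}
$$

We first show that, for every $j$ and every $s>0$,

$$
\|\Delta_{j,s}\phi\|_{L^1}\le C\min\{1,s\}^{1/(2d)}. \tag{4.2}
$$

The left-hand side is at most $2$, so we may assume $s\le1$. By symmetry we take $j=1$. Put $u=\Delta_{1,s}\phi$, $L=4s^{-1/(2d)}$ and $Q=[-L/2,L/2)^d$. If $x\notin Q$, then both $x$ and $x+se_1$ have norm at least $L/4$. Markov's inequality therefore gives $\int_{Q^{\mathsf c}}|u|\le C/L$.

The function $\Delta_{(s,L,\dots,L)}\phi$ is a signed sum of the translates $u(\cdot+La)$, with $a\in\{0\}\times\{0,1\}^{d-1}$. For $a\ne0$, the cubes $Q+La$ are disjoint subsets of $Q^{\mathsf c}$. Isolating the term $a=0$, integrating over $Q$ and using (4.1), we get

$$
\int_Q|u|\le CsL^{d-1}L^d+\int_{Q^{\mathsf c}}|u|.
$$

Thus $\|u\|_{L^1}\le C(sL^{2d-1}+L^{-1})\le Cs^{1/(2d)}$, which is (4.2).

Now let $\theta=1/(4d^2)$. For every $j$ we have $\|\Delta_h\phi\|_{L^1}\le2^{d-1}\|\Delta_{j,h_j}\phi\|_{L^1}$. Taking the geometric mean of these $d$ bounds and using (4.2) yields $\|\Delta_h\phi\|_{L^1}\le C\prod_j\min\{1,h_j\}^{2\theta}$. By (4.1), $\|\Delta_h\phi\|_\infty\le Cv_h^{1-\theta}$. Consequently,

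$$
\|\Delta_h\phi\|_{L^2}^2\le\|\Delta_h\phi\|_\infty\|\Delta_h\phi\|_{L^1}\le Cv_h\prod_{j=1}^d\min\{h_j,h_j^{-1}\}^{\theta}. \tag{4.3}
$$

Finally, for $n\in\mathbb Z^d$ take $h=(2^{n_1},\dots,2^{n_d})$ and

$$
R_n=\{\omega:\ \tfrac14\le h_j|\omega_j|<\tfrac12\ \text{ for all } j\}.
$$

These sets cover $\mathbb R^d$ up to a null set, and $\mathcal L(R_n)\le1/v_h$. On $R_n$,

$$
|\widehat{\Delta_h\phi}(\omega)|=|\hat\phi(\omega)|\prod_{j=1}^d2|\sin(\pi h_j\omega_j)|\ge|\hat\phi(\omega)|.
$$

The Cauchy–Schwarz inequality, Plancherel's identity and (4.3) give

$$
\int_{R_n}|\hat\phi|\le v_h^{-1/2}\|\Delta_h\phi\|_{L^2}\le C\prod_{j=1}^d2^{-\theta|n_j|/2},
$$

and the right-hand side is summable over $n\in\mathbb Z^d$. $\square$

### 4.2. Almost sure convergence

**Theorem 4.1.** *Assume A.1–A.4 and $N(k)\ge k^{2(2d+1)}$. There is a random variable $U\ge0$ with $E[U^2]<\infty$ such that*

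$$
\sup_{x\in\mathbb R^d}|p_t^k(x)-p_t(x)|\le\frac Uk\qquad\text{for all }k\ge1.
$$

*In particular, (1.1) holds with $U^\varepsilon=U$ for every $\varepsilon\in(0,1)$, and $p_t^k\to p_t$ uniformly on $\mathbb R^d$ a.s.*

**Proof.** Let $\tilde p_t^k(x)=(\phi_k^x,\pi_t)=\int\phi(z)p_t(x-z/k)\,\mathrm dz$. By A.1–A.3,

$$
\|\tilde p_t^k-p_t\|_\infty\le\frac{\ell_t}{k}\int\|z\|\phi(z)\,\mathrm dz\le\frac{\ell_t\sqrt{m_2}}{k}. \tag{4.4}
$$

It remains to bound $Z_k=\|p_t^k-\tilde p_t^k\|_\infty$, which is measurable because both functions are continuous in $x$. Since $\phi$ is continuous and both $\phi$ and $\hat\phi$ are integrable, Fourier inversion holds at every point:

$$
\phi_k^x(y)=k^d\int\hat\phi(\omega)\,\mathrm e^{2\pi\mathrm ik\omega\cdot x}\,\chi_{k\omega}(y)\,\mathrm d\omega .
$$

We integrate in $y$ against $\pi_t^{N(k)}-\pi_t$, apply Fubini's theorem and take absolute values. The resulting bound does not depend on $x$, so

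$$
Z_k\le k^d\int|\hat\phi(\omega)|\,\bigl|(\chi_{k\omega},\pi_t^{N(k)})-(\chi_{k\omega},\pi_t)\bigr|\,\mathrm d\omega .
$$

As $\|\chi_{k\omega}\|_\infty=1$, Minkowski's integral inequality and Proposition 2.1 give

$$
\|Z_k\|_2\le\frac{c_t\|\hat\phi\|_{L^1}\,k^d}{\sqrt{N(k)}}. \tag{4.5}
$$

Let $S=\bigl(\sum_{k\ge1}k^2Z_k^2\bigr)^{1/2}$. Then

$$
E[S^2]\le c_t^2\|\hat\phi\|_{L^1}^2\sum_{k\ge1}\frac{k^{2d+2}}{N(k)}\le c_t^2\|\hat\phi\|_{L^1}^2\sum_{k\ge1}k^{-2d}<\infty ,
$$

and $Z_k\le S/k$ for every $k$. In view of (4.4), we can take $U=S+\ell_t\sqrt{m_2}$. $\square$

The remarks and the example below are not needed for the proof.

**Remark 4.1.** The number of particles enters only through the condition $\sum_kk^{2d+2}/N(k)<\infty$, so $N(k)\ge k^{2d+4}$ is enough. Assumption A.4 enters only through the continuity of $\phi$ and the integrability of $\hat\phi$. For the Gaussian and Laplacian kernels of [5], $\hat\phi$ is explicit and plainly integrable, so Lemma 4.1 can be skipped.

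**Remark 4.2.** The rate $1/k$ is optimal under the standard conditions. Since $S<\infty$ a.s., we have $kZ_k\to0$ a.s. At any point $x$ where $p_t$ is differentiable, dominated convergence then gives

$$
k\bigl(p_t^k(x)-p_t(x)\bigr)\longrightarrow-\nabla p_t(x)\cdot\int z\,\phi(z)\,\mathrm dz\qquad\text{a.s.}
$$

For a linear Gaussian model and a Gaussian kernel with nonzero mean, this limit is nonzero for some $x$.

**Example 4.1.** The standard conditions do not bound the intermediate derivatives of $\phi$. Let $d=2$, let $\psi\ge0$ be a nonzero smooth function supported in $[0,1]$, and set

$$
\phi(x)=c\sum_{n\ge1}n2^{-n}\,\psi\bigl(2^n(x_1-n)\bigr)\,\psi(x_2/n),
$$

where $c$ is a normalizing constant. The terms are supported in the disjoint rectangles $[n,n+2^{-n}]\times[0,n]$ and have masses proportional to $n^24^{-n}$. Moreover, $\phi$ is smooth and bounded, and $|D^{\mathbf 1}\phi|\le c\|\psi'\|_\infty^2$. Thus A.1, A.2 and A.4 hold.

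However, the maximum of $|\partial_1\phi|$ on the $n$th rectangle is proportional to $n$. Theorem 4.1 covers this kernel, although it satisfies neither the derivative bounds used in [6] nor the Lipschitz condition of the usual argument by a grid and a union bound.

## 5. Applications

Because Theorem 4.1 holds on all of $\mathbb R^d$, two of the applications in [5] become immediate.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, the following hold for every $k$.*

*(a) Any maximizer $\hat x_k$ of $p_t^k$ satisfies $p_t(\hat x_k)\ge\sup_xp_t(x)-2U/k$.*

*(b) For any bounded Borel set $\mathcal K$,*

$$
\frac12\int|p_t^k(x)-p_t(x)|\,\mathrm dx\le\frac{\mathcal L(\mathcal K)\,U}{k}+\pi_t(\mathcal K^{\mathsf c}).
$$

**Proof.** For every $x$,

$$
p_t(x)\le p_t^k(x)+\frac Uk\le p_t^k(\hat x_k)+\frac Uk\le p_t(\hat x_k)+\frac{2U}k,
$$

which proves (a). Both $p_t$ and $p_t^k$ are probability densities, so the left-hand side of (b) equals $\int(p_t-p_t^k)^+$. This integrand is at most $U/k$ on $\mathcal K$ and at most $p_t$ on $\mathcal K^{\mathsf c}$. $\square$

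Part (a) gives a rate for MAP estimation. Taking $\mathcal K=\mathcal K_k$ in (b) recovers the total variation rate of [5, Theorem 4.3] under its tail condition. Taking a fixed, arbitrarily large $\mathcal K$ gives a.s. convergence in total variation without that condition.

## 6. Summary

A bounded continuous kernel with a finite second moment and a bounded mixed derivative has an integrable Fourier transform. The uniform random error of the particle-kernel estimator is then controlled by a weighted average of the particle filter's errors on complex exponentials. The mean square bound for those errors proves the theorem of Crisan and Míguez, on the whole state space and with no loss in the exponent.

## Appendix: Proof of Proposition 2.1

We follow the standard argument [4]. Suppose that complex random variables $W_1,\dots,W_N$ have modulus at most $b$ and are conditionally independent given a $\sigma$-algebra $\mathcal G$. Their conditional variances add, so

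$$
\Bigl\|\frac1N\sum_{n=1}^N\bigl(W_n-E[W_n|\mathcal G]\bigr)\Bigr\|_2\le\frac b{\sqrt N}. \tag{$*$}
$$

This proves the proposition at time $0$, with $c_0=1$.

Assume that it holds at time $t-1$, and let $\xi_t^N=\frac1N\sum_n\delta_{\bar x_t^{(n)}}$. Given the particles at time $t-1$, the mean of $(f,\xi_t^N)$ is $(\tau_t(f),\pi_{t-1}^N)$. We apply $(*)$ to step 2(a) and the induction hypothesis to $\tau_t(f)$. Since $\|\tau_t(f)\|_\infty\le\|f\|_\infty$, this gives

$$
\|(f,\xi_t^N-\xi_t)\|_2\le\frac{(1+c_{t-1})\|f\|_\infty}{\sqrt N}
$$

for every bounded Borel $f$.

From (2.1) and $(f,\bar\pi_t^N)=(fg_t,\xi_t^N)/(g_t,\xi_t^N)$, we obtain

$$
(f,\bar\pi_t^N)-(f,\pi_t)=\frac{(fg_t,\xi_t^N-\xi_t)-(f,\bar\pi_t^N)\,(g_t,\xi_t^N-\xi_t)}{(g_t,\xi_t)}.
$$

Since $|(f,\bar\pi_t^N)|\le\|f\|_\infty$, the numerator has $\|\cdot\|_2$ norm at most $2(1+c_{t-1})\|g_t\|_\infty\|f\|_\infty/\sqrt N$. Finally, $(*)$ applied to step 2(b) gives $\|(f,\pi_t^N-\bar\pi_t^N)\|_2\le\|f\|_\infty/\sqrt N$. The proposition therefore holds at time $t$ with

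$$
c_t=1+\frac{2(1+c_{t-1})\|g_t\|_\infty}{(g_t,\xi_t)}.\qquad\square
$$

## References

[1] Akyildiz, Ö.D., Crisan, D. and Míguez, J. (2018). Parallel sequential Monte Carlo for stochastic gradient-free nonconvex optimization. arXiv:1811.09469.

[2] Cacoullos, T. (1966). Estimation of a multivariate density. *Ann. Inst. Statist. Math.* **18** 179–189.

[3] Coufal, D. (2016). On convergence of kernel density estimates in particle filtering. *Kybernetika* **52** 735–756. See also arXiv:1402.3466.

[4] Crisan, D. and Doucet, A. (2002). A survey of convergence results on particle filtering methods for practitioners. *IEEE Trans. Signal Process.* **50** 736–746.

[5] Crisan, D. and Míguez, J. (2014). Particle-kernel estimation of the filter density in state-space models. *Bernoulli* **20** 1879–1929.

[6] Crisan, D. and Míguez, J. Erratum to [5], correcting the proof of Theorem 4.2. Included with arXiv:1111.5866.

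[7] Gordon, N., Salmond, D. and Smith, A.F.M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* **140** 107–113.

[8] Kolomoitsev, Yu. and Liflyand, E. (2011). Sufficient conditions for absolute convergence of multiple Fourier integrals. arXiv:1108.5470.

[9] Künsch, H.R. (2005). Recursive Monte Carlo filters: Algorithms and theoretical analysis. *Ann. Statist.* **33** 1983–2021.

[10] Le Gland, F. and Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* **14** 144–187.

[11] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* **33** 1065–1076.
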